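\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\tr}{\mathsf T}

\begin{document}

\title[Fourier linearization and structural stability]{Long-time Fourier linearization of structurally stable analytic dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies finite sections of the Fourier linearization of a real dynamical system whose vector field is analytic in the state and periodic in both state and time. An explicit diagonal filter is applied after each period. We prove that the filtered sections converge exponentially in operator norm, on some Banach space of Fourier series of exponential type, if and only if the period map is structurally stable. For such systems, including chaotic ones, a section of order $O(N)$ predicts each Fourier moment of an analytic ensemble with error $O(e^{-cN})$ up to time $e^{cN}$. The estimate holds for all time when there is a single attractor and it is mixing. Away from zero, the eigenvalues of the sections converge exponentially to the Ruelle resonances. For structurally stable autonomous flows, a time-averaged variant gives long-time averages with error $O(e^{-cN^\gamma})$ for any prescribed $\gamma<1$. The constants depend on the system, and the long-time results concern ensembles rather than individual trajectories.
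\end{abstract}

\maketitle

\section{Introduction}

Lifting methods replace a nonlinear dynamical system by an infinite linear system for its observables, and then keep a finite section of it. The finite model describes long-term behavior only if it stays accurate for a long time. For Carleman linearization, the standard guarantees of this kind require a weak nonlinearity near an equilibrium \cite{Liu,Jennings}; see \cite{BC,Zhu} for recent refinements and for analytic continuation. For real periodic vector fields, Motee and Sun \cite{MS} introduced the block triangular Carleman-Fourier linearization. They proved that its finite sections converge exponentially from every initial state on a short time range. The all-time result in the companion paper \cite{CMS} needs a field whose mean has positive imaginary part, which excludes real systems.

We ask which real periodic systems have finite linear models that capture their long-term behavior. Let $\T^d=(\R/2\pi\Z)^d$ and consider
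\begin{equation}\label{system}
\dot x=g(t,x)=\sum_{k\in\Z^d}g_k(t)e^{ik\cdot x},\qquad x\in\T^d .
\end{equation}
Throughout, $g$ is real-valued, continuous and $1$-periodic in $t$, and there are $D>0$ and $0<r<1$ with
\begin{equation}\label{decay}
|g_k(t)|_1\le Dr^{|k|}\quad\text{for all } k\in\Z^d \text{ and } t\in\R .
\end{equation}
Here $|\cdot|$ is the maximum norm and $|\cdot|_1$ is the $\ell^1$ norm. Write $\Phi^t$ for the map $x(0)\mapsto x(t)$, and $F=\Phi^1$ for the period map.

A single unstable equilibrium can prevent a model of order $N$ from following all trajectories beyond times of order $\ln N$; see Remark \ref{limits}. We therefore take the initial state to be random, with an analytic density, and predict the moments of $x(t)$.

Our answer is given in terms of structural stability. We apply a diagonal binomial filter to the conventional Fourier section of \cite{MS} after each period. The resulting matrices converge exponentially in operator norm, on a suitable space, {\bf if and only if} $F$ is structurally stable (Theorem \ref{main}). In that case the ensemble forecasts have error $O(e^{-cN})$ up to time $e^{cN}$, and for all time if there is a single attractor and it is mixing (Theorem \ref{forecast}). Away from zero the spectra converge too (Corollary \ref{spectrum}). The nonlinearity need not be small, and the model uses no knowledge of the attractors or of the stable and unstable directions. Theorem \ref{flow} treats structurally stable autonomous flows, with time averaging and a stretched exponential rate.

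The closest earlier work is on transfer operators of hyperbolic systems. Discrete resonance spectra are known for Anosov maps \cite{BKL,BT,FRS}, Morse-Smale gradient flows \cite{DR} and Axiom A flows with transversality \cite{Meddane}. Analytic versions are developed in \cite{Rugh,GJ,J}. In particular, J\'ez\'equel \cite{J} constructs Hilbert spaces, adapted to the hyperbolic splitting, on which analytic Anosov maps act compactly with rapidly decaying singular values. Stability of resonances under vanishing viscosity is proved in \cite{DZ}, and convergence of smoothed Fourier approximations for Anosov maps of tori in \cite{CF}. Exponential accuracy in the plain Fourier basis is available when a diagonal weight on that basis captures the dynamics. This covers expanding circle maps \cite{Wormell}, and hyperbolic maps that are nearly linear or have constant invariant cones \cite{FR,SBJ}. To our knowledge, such accuracy was not known even for general analytic Anosov maps of tori (see Remark \ref{maps}), and the equivalence with structural stability is new.

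Three ideas in the proof come from elsewhere. Escape of frequencies in the cotangent bundle is the source of compactness in \cite{FR,FRS}. Decomposition into frequency shells is used in \cite{BT}. Turning a bound on operator products into a norm goes back to Rota and Strang \cite{RS}. Our main new step is the product estimate in Proposition \ref{product}, which needs neither cone fields nor an escape function.

\section{Conventional Fourier linearization}

Give $\T^d$ its normalized Lebesgue measure and put $e_k(x)=e^{ik\cdot x}$. If $x(0)$ has law $\rho$, the moments
\[
m_k(t)=\int e_k(\Phi^t(x))\,d\rho(x)
\]
satisfy $\dot m_k=\sum_l i\,k\cdot g_{l-k}(t)\,m_l$. The finite section of order $R$ is
\begin{equation}\label{section}
\dot{\bf w}={\bf H}_R(t){\bf w},\qquad
{\bf H}_R(t)=\big[i\,k\cdot g_{l-k}(t)\big]_{|k|,|l|\le R},\qquad
{\bf w}(0)=[m_k(0)]_{|k|\le R}.
\end{equation}
When $\rho$ is a point mass, this is the conventional linearization of \cite{MS}. The constant component $w_0=1$ supplies their nonhomogeneous term.

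Let ${\bf U}_R(t)$ be the fundamental matrix of \eqref{section}. Let $U_R(t)$ be its transpose, acting on trigonometric polynomials of degree at most $R$ through their coefficients. Define
\[
\|u\|_s^2=\sum_k e^{2s|k|}|\hat u(k)|^2,\quad
\sigma=\tfrac12\ln\tfrac1r,\quad
L=D\sum_k(1+|k|)^2r^{|k|/2},\quad \sigma_t=\sigma e^{-Lt}.
\]
Thus $\|\cdot\|_0$ is the $L^2$ norm.

\begin{proposition}\label{galerkin}
For every $T>0$ there is $C_T$ such that, for all $R$, all trigonometric polynomials $f$ of degree at most $R$, and $0\le t\le T$,
\begin{align*}
\|U_R(t)f\|_{\sigma_t}+\|f\circ\Phi^t\|_{\sigma_t}&\le C_T\|f\|_\sigma,\\
\|U_R(t)f-f\circ\Phi^t\|_{\sigma_t/2}&\le C_Te^{-\sigma_tR/4}\|f\|_\sigma .
\end{align*}
\end{proposition}

Taking $f=e_k$ shows that \eqref{section} converges exponentially on each bounded time range, from every initial state. This was observed numerically and left unproved in \cite{MS}. The proof uses the standard method of shrinking analytic weights \cite{LO}.

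\begin{remark}\label{limits}
The equation $\dot x=\sin x$ shows what can be expected at long times.

(a) The solutions starting at $0$ and at $2\arctan e^{-t}$ are at $0$ and $\pi/2$ at time $t$. By Bernstein's inequality, a trigonometric polynomial in $x(0)$ that is uniformly within $1/2$ of $e^{ix(t)}$ has degree at least $e^t/8$. This limits every model that is linear in finitely many initial modes.

(b) Passing to ensembles does not suffice. Let ${\bf z}$ be the difference of the solutions of \eqref{section} for the densities $1\pm\cos x$. Then $z_1(0)=1$ and $\dot z_k=\frac k2(z_{k+1}-z_{k-1})$ for $1\le k\le R$, with $z_0=z_{R+1}=0$. The quantity $\sum_{k=1}^R|z_k|^2/k$ is conserved, so $z_1$ returns arbitrarily close to $1$ at arbitrarily large times. The difference of the true moments tends to $0$. Hence, for every $R$, the supremum of the error over time is at least $1/2$ for one of the two densities.

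(c) A uniform rate on a class of analytic densities cannot be better than exponential. Fix $s>0$ and let $k=R+1$. The densities $1\pm e^{-sk}\cos kx$ give the same ${\bf w}(0)$. Their true first moments differ by $e^{-sk}(1-a^2)a^{k-1}$, where $a=\tanh(t/2)$. This exceeds $e^{-sk}/(2k)$ when $a^2=1-1/k$.
\end{remark}

\section{Filtered finite sections and structural stability}

For $N\ge0$, let $Y_N+N$ have the binomial distribution with parameters $2N$ and $1/2$, and set
\begin{equation}\label{filter}
s_N(k)=\prod_{j=1}^d{\mathbb P}\big(|k_j+Y_N|\le 2N\big).
\end{equation}
Then $0\le s_N\le1$, with $s_N(k)=1$ for $|k|\le N$ and $s_N(k)=0$ for $|k|>3N$. This is a delayed Euler summation filter \cite{Boyd}. Denote the corresponding Fourier multiplier by $\Pi_N$.

Fix an integer $\Lambda\ge16e^L$, and put ${\bf S}_N={\rm diag}[s_N(k)]_{|k|\le\Lambda N}$. The {\em filtered finite section} solves \eqref{section} with $R=\Lambda N$ and multiplies the state by ${\bf S}_N$ at every positive integer time:
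\begin{equation}\label{model}
{\bf w}(n+s)={\bf U}_{\Lambda N}(s){\bf A}_N^n{\bf w}(0),\qquad
{\bf A}_N={\bf S}_N{\bf U}_{\Lambda N}(1),\qquad 0\le s<1 .
\end{equation}
The transpose of ${\bf A}_N$ defines a finite rank operator on formal Fourier series,
\[
\K_N=U_{\Lambda N}(1)\Pi_N .
\]
It is meant to approximate the Koopman operator $\K u=u\circ F$. Norm convergence on $L^2$ is impossible, since $\K$ is invertible there, so we allow other spaces.

We call $\B$ a {\em space of exponential type $\eta$} if it is a Banach space of formal Fourier series, the trigonometric polynomials form a dense subspace of it, and for some $C$,
\begin{equation}\label{type}
\|e_k\|_\B\le Ce^{\eta|k|},\qquad |\hat u(k)|\le Ce^{\eta|k|}\|u\|_\B
\qquad(k\in\Z^d,\ u\in\B).
\end{equation}

The map $F$ is {\em structurally stable} if every diffeomorphism sufficiently $C^1$ close to it is topologically conjugate to it. Let
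\[
E^\pm(x)=\{v\in\R^d:\ DF^n(x)v\to0\text{ as }n\to\pm\infty\}.
\]
By theorems of Robinson \cite{Robinson} and Ma\~n\'e \cite{Mane77,Mane88}, $F$ is structurally stable if and only if
\begin{equation}\label{transversal}
E^+(x)+E^-(x)=\R^d\quad\text{for every }x\in\T^d .
\end{equation}

\begin{theorem}\label{main}
For the system \eqref{system}--\eqref{decay}, the following statements are equivalent.
\begin{itemize}
\item[(i)] The period map $F$ is structurally stable.
\item[(ii)] For every $\eta>0$ there is a space $\B$ of exponential type $\eta$ on which $\K$ extends to a compact operator, and there are $C,c>0$ with
\[
\|\K_N-\K\|_{\B\to\B}\le Ce^{-cN}\quad\text{for all }N\ge1 .
\]
\item[(iii)] On some space of exponential type, the operators $\K_N$ converge in norm at an exponential rate.
\end{itemize}
\end{theorem}

For the all-time estimate we use one more hypothesis. It asks for a probability measure $\mu$ such that
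\begin{equation}\label{mixing}
m_k(n)\to\int e_k\,d\mu\quad(n\to\infty)
\end{equation}
for every $k$ and every analytic initial density. By \cite{Ruelle}, this holds if the structurally stable map $F$ has exactly one attractor and is topologically mixing on it. Then $\mu$ is the Sinai-Ruelle-Bowen measure of that attractor.

\begin{theorem}\label{forecast}
Suppose that $F$ is structurally stable and that $\rho$ has a real analytic density. There are $C,c>0$ such that, for all large $N$, the model \eqref{model} satisfies
\begin{equation}\label{error}
|w_k(t)-m_k(t)|\le Ce^{\sigma|k|}e^{-cN}\qquad(|k|\le\Lambda N)
\end{equation}
for $0\le t\le e^{cN}$.

If \eqref{mixing} also holds, then \eqref{error} holds for all $t\ge0$. In that case ${\bf A}_N$ has a unique fixed vector ${\bf w}^*$ with $w_0^*=1$, and $|w_k^*-\int e_k\,d\mu|$ obeys the same bound.
\end{theorem}

Thus accuracy $\varepsilon$ for a fixed moment on $[0,T]$, $T\ge1$, is reached with order $O(\ln(T/\varepsilon))$. Under \eqref{mixing}, a linear model of size $O(\ln^d(1/\varepsilon))$ has this accuracy for all time.

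The rates at which correlations oscillate and decay are encoded in
\[
G_{kl}(z)=\sum_{n\ge0}z^{-n-1}\langle e_l\circ F^n,e_k\rangle,\qquad |z|>1 .
\]
A {\em Ruelle resonance} is a nonzero pole of the continuation of some $G_{kl}$. Its multiplicity is the rank of the matrix of residues.

\begin{corollary}\label{spectrum}
Suppose that $F$ is structurally stable. Then every $G_{kl}$ is meromorphic on $\mathbb C\setminus\{0\}$, and the resonances have finite multiplicity and can accumulate only at $0$.

Let $\varrho>0$ differ from the modulus of every resonance. For all large $N$, each resonance in $|z|>\varrho$ of multiplicity $m$ has exactly $m$ eigenvalues of ${\bf A}_N$, counted with multiplicity, within distance $C_\varrho e^{-cN/m}$. The matrix ${\bf A}_N$ has no other eigenvalue in $|z|\ge\varrho$.
\end{corollary}

\begin{remark}
Structural stability is a $C^1$ open condition, and it is dense when $d=1$. It permits horseshoes, several attractors and hyperbolic strange attractors. Structurally stable maps are $C^0$ dense in each isotopy class \cite{Shub}, and a topological horseshoe survives $C^0$ small perturbations. So for $d\ge2$ the theorems apply to period maps of positive entropy. By openness, these can be generated by trigonometric polynomial fields.
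\end{remark}

\begin{remark}\label{maps}
The results also hold, at integer times, for an arbitrary real analytic diffeomorphism $F$ of $\T^d$. In particular they cover every analytic Anosov map of a torus. One takes
\[
\K_N=\K\Pi_N,\qquad {\bf A}_N=\big[s_N(k)\langle e_k\circ F,e_l\rangle\big]_{|k|,|l|\le3N}.
\]
The changes to the proofs are given at the end of Section \ref{proofs}.
\end{remark}

\section{Fourier linearization of autonomous flows}

Let $g$ be independent of $t$, as in \cite{MS}. The preceding section applies to Morse-Smale flows without closed orbits, such as generic gradient flows. A closed orbit violates \eqref{transversal}, because the direction of the flow is neutral. The appropriate condition is
\begin{equation}\label{transversalflow}
E^+(x)+E^-(x)+\R g(x)=\R^d\quad\text{for every }x\in\T^d .
\end{equation}
Every $C^1$ structurally stable vector field satisfies Axiom A and strong transversality \cite{Hayashi}, and hence satisfies \eqref{transversalflow}.

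We handle the neutral direction by averaging over the length of a time step. Fix $0<\gamma<1$, and put $\alpha=\gamma/(1-\gamma)$ and $q(t)=(2t-1)(1-t)$. Let $\chi$ be the probability density on $(1/2,1)$ proportional to $\exp(-q(t)^{-\alpha})$. In this section we set
\begin{equation}\label{averaged}
\begin{gathered}
{\bf A}_N={\bf S}_N\int\chi(t)e^{t{\bf H}_{\Lambda N}}dt,\qquad
\K_N=\int\chi(t)U_{\Lambda N}(t)\Pi_N\,dt,\\
\K u=\int\chi(t)\,u\circ\Phi^t\,dt .
\end{gathered}
\end{equation}

\begin{theorem}\label{flow}
Let $g$ be autonomous and satisfy \eqref{decay} and \eqref{transversalflow}. Use the definitions \eqref{averaged}.
\begin{itemize}
\item[(i)] For every $\eta>0$ there is a space $\B$ of exponential type $\eta$ on which $\K$ extends to a compact operator and $\|\K_N-\K\|_{\B\to\B}\le Ce^{-cN^\gamma}$ for some $C,c>0$.
\item[(ii)] If $\rho$ has a real analytic density, the averages $\bar m_k=\lim_{T\to\infty}T^{-1}\int_0^Tm_k(t)dt$ exist. There are $C,c>0$ such that, for all large $N$, $|k|\le\Lambda N$ and $1\le n\le e^{cN^\gamma}$,
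\begin{align*}
\Big|({\bf A}_N^n{\bf w}(0))_k-\int m_k(t)\chi^{*n}(t)\,dt\Big|&\le Ce^{\sigma|k|}e^{-cN^\gamma},\\
\big|({\bf A}_N^n{\bf w}(0))_k-\bar m_k\big|&\le Ce^{\sigma|k|}\big(e^{-cN^\gamma}+e^{-cn}\big).
\end{align*}
\end{itemize}
\end{theorem}

Taking $n=N$ gives the long-time averages with error $O(e^{-cN^\gamma})$. No mixing hypothesis is needed, and there may be several attractors.

\section{Applications: Kuramoto model}

Consider $J$ oscillators with
\[
\dot\theta_j=\omega_j+\frac KJ\sum_{l=1}^J\sin(\theta_l-\theta_j),\qquad 1\le j\le J .
\]
For $J=2$, the case simulated in \cite{MS}, the phase difference satisfies $\dot x=\omega-K\sin x$, where $\omega=\omega_1-\omega_2$.

If $|\omega|<|K|$, there is one hyperbolic source and one hyperbolic sink. We have $E^-=\R$ at the source and $E^+=\R$ everywhere else, and \eqref{mixing} holds with the point mass at the sink. The filtered section therefore converges exponentially, uniformly on $[0,\infty)$, for every analytic ensemble. If $|\omega|>|K|$, then \eqref{transversal} fails and \eqref{transversalflow} holds, so Theorem \ref{flow} applies.

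Now let $J\ge3$ and suppose that $\omega_1-\omega_2>2|K|$. The velocity of $\theta_1-\theta_2$ is then positive everywhere. Take $(\theta_1-\theta_2)/(2\pi)$ as the new time. The differences $\theta_j-\theta_2$, $j\ge3$, satisfy a system \eqref{system}--\eqref{decay} on $\T^{J-2}$, whose period map is the return map to $\theta_1=\theta_2$. Its filtered sections converge in the sense of Theorem \ref{main} exactly when this return map is structurally stable.

For $J=3$, this means that the rotation number is rational and all periodic orbits are hyperbolic. Exponential norm convergence is then equivalent to nondegenerate frequency locking. For larger $J$ we do not determine which frequencies give structural stability.

\section{Proofs}\label{proofs}

Positive constants $C,c$ may change from line to line. We write $P_R$ for the Fourier projection onto $|k|\le R$.

\subsection{Proof of Proposition \ref{galerkin}}
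We have $U_R(t)f=u(t)$, where
\[
\partial_su=P_R\big(g(t-s,\cdot)\cdot\nabla u\big),\qquad u(0)=f .
\]
Without $P_R$, the solution at $s=t$ is $f\circ\Phi^t$. Put $v_k=e^{\sigma_s|k|}\hat u(k)$ and $v=\sum v_ke_k$. Then
\[
\frac12\frac d{ds}\|v\|_0^2=-L\sigma_s\sum_k|k||v_k|^2
+{\rm Re}\sum_{k,l}i\,(l\cdot g_{k-l})e^{\sigma_s(|k|-|l|)}v_l\bar v_k .
\]
With the exponential replaced by $1$, the last term is $-\frac12\int({\rm div}\,g)|v|^2\le\frac L2\|v\|_0^2$. For $m=k-l$ we have
\[
|e^{\sigma_s(|k|-|l|)}-1|\le\sigma_s|m|e^{\sigma|m|},\qquad
2|l||v_l||v_k|\le|l||v_l|^2+(|k|+|m|)|v_k|^2 .
\]
So this replacement costs at most $L\sigma_s(\sum|k||v_k|^2+\frac12\|v\|_0^2)$. The terms containing $|k|$ cancel, and Gronwall's inequality gives $\|u(s)\|_{\sigma_s}\le C_T\|f\|_\sigma$.

It follows that
\[
\|(I-P_R)(g\cdot\nabla u)\|_0\le e^{-\sigma_sR/2}\|g\cdot\nabla u\|_{\sigma_s/2}\le C_Te^{-\sigma_tR/2}\|f\|_\sigma .
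\]
Composition with the flow is bounded on $L^2$, so Duhamel's formula gives the same bound for $\|U_R(t)f-f\circ\Phi^t\|_0$. Letting $R\to\infty$ and using Fatou's lemma bounds $\|f\circ\Phi^t\|_{\sigma_t}$. The inequality $\|h\|_{\sigma_t/2}^2\le\|h\|_0\|h\|_{\sigma_t}$ completes the proof. \qed

\medskip
From now on we treat two cases together. In the {\em periodic case}, $\K u=u\circ F$ and $\gamma=1$. In the {\em averaged case}, we use \eqref{averaged}. Since $\|\Pi_Nu\|_\sigma\le e^{3\sigma N}\|\Pi_Nu\|_0$ and $\sigma_1\Lambda\ge16\sigma$, Proposition \ref{galerkin} gives in both cases
\begin{equation}\label{onestep}
\|(\K_N-\K\Pi_N)u\|_{\sigma_1/2}\le Ce^{-\sigma N}\|\Pi_Nu\|_0 .
\end{equation}

\subsection{Cotangent orbits}
A {\em cotangent orbit} is a finite or infinite sequence $(x_j,p_j)$ in $\T^d\times\R^d$ with
\[
x_j=F_j(x_{j-1}),\qquad p_{j-1}=DF_j(x_{j-1})^\tr p_j .
\]
In the periodic case $F_j=F$. In the averaged case $F_j=\Phi^{t_j}$ for some $t_j\in[1/2,1]$, and we also require $p_j\cdot g(x_j)=0$. The orbit is {\em trapped} if it is indexed by $\Z$ and $0<\sup_j|p_j|<\infty$.

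\begin{lemma}\label{trapping}
In the periodic case, \eqref{transversal} holds if and only if there is no trapped orbit. In the averaged case, \eqref{transversalflow} implies that there is no trapped orbit.

If there is no trapped orbit, there is an integer $\ell\ge2$ such that no cotangent orbit indexed by $a\le j\le b$, with $-\ell\le a<0<b\le\ell$, satisfies
\begin{equation}\label{forbidden}
|p_0|\ge1,\qquad\max_j|p_j|\le6,\qquad
|p_j|\le3/\ell\ \text{ for each } j\in\{a,b\}\text{ with }|j|<\ell .
\end{equation}
\end{lemma}

\begin{proof}
The pairing of $p_j$ with a transported tangent vector does not depend on $j$. On a trapped orbit, $p_0$ therefore annihilates $E^+(x_0)$ and $E^-(x_0)$. In the averaged case it also annihilates $g(x_0)$. So \eqref{transversal}, respectively \eqref{transversalflow}, excludes trapped orbits.

Conversely, suppose that there is no trapped orbit in the periodic case. Fix $x$, put $A_j=DF(F^jx)$, and define $(\mathcal Dp)_j=p_j-A_j^\tr p_{j+1}$ on $c_0(\Z;\R^d)$. This operator is bounded below. Otherwise there would be unit vectors $p^{(n)}$ with $\mathcal Dp^{(n)}\to0$. Recentering each at an index where its norm is attained, and taking a subsequential limit, would give a trapped orbit.

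Hence the adjoint of $\mathcal D$ maps $\ell^1$ onto $\ell^1$. For $v\in\R^d$, choose $\xi\in\ell^1$ with $\xi_j-A_{j-1}\xi_{j-1}=\delta_{j0}v$. Then $\xi_0\in E^+(x)$ and $A_{-1}\xi_{-1}\in E^-(x)$, and their difference is $v$. This proves \eqref{transversal}.

Finally, suppose that \eqref{forbidden} has a solution for every $\ell$. The ratios $|p_{j\pm1}|/|p_j|$ are bounded below, so $a\to-\infty$ and $b\to\infty$ as $\ell\to\infty$. A diagonal subsequence converges to a trapped orbit.
\end{proof}

\subsection{The product estimate}
In this subsection we assume that there is no trapped orbit, and fix $\ell$ from Lemma \ref{trapping}.

Put $\Delta_0=\Pi_0$ and $\Delta_M=\Pi_M-\Pi_{M-1}$ for $M\ge1$. Call a Fourier multiplier a {\em block of level $M$} if it is bounded by $1$ and supported in $M\le|k|\le3M$. The operator $\Delta_M$ is such a block. So is the projection onto $e_k$, with $M=|k|$.

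By \eqref{filter}, the convolution kernel of $\Pi_M$ is $D_{2M}\beta^M$, where
\[
D_n(y)=\sum_{|p|\le n}e^{ip\cdot y},\qquad \beta(y)=\prod_{\nu=1}^d\cos^2(y_\nu/2).
\]
For $M\ge1$ the kernel of $\Delta_M$ is the even function $(D_{2M}\beta-D_{2M-2})\beta^{M-1}$. Its first factor has frequencies in $2M-1\le|p|\le2M+1$. Therefore
\begin{equation}\label{kernel}
\Delta_Mu(x)=\sum_{M\le|p|\le3M}c_M(p)\int e^{-ip\cdot y}\beta(y)^{M-1}u(x+y)\,dy,\qquad|c_M(p)|\le1 .
\end{equation}
Let $h(y)=\sum_\nu\sin^2(y_\nu/2)$. The identity $|\cos(s+is')|^2=1-\sin^2s+\sinh^2s'$ gives
\begin{equation}\label{bump}
|\beta(y+iv)|\le\exp\big(-h(y)+|v|_2^2\big)\quad\text{for }|v|\le1,
\end{equation}
where $|\cdot|_2$ is the Euclidean norm.

\begin{lemma}\label{window}
Let $-\ell\le a<0<b\le\ell$, and let $M_a,\dots,M_b$ be nonnegative integers with $M:=M_0\ge1$. Assume that
\begin{itemize}
\item $M_j\le2M$ for $a\le j\le b$;
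\item $M_j\ge M/\ell$ for $a<j<b$;
\item $M_j<M/\ell$ for each $j\in\{a,b\}$ with $|j|<\ell$.
\end{itemize}
Let $Q_a,Q_b$ be blocks of levels $M_a,M_b$. Then
\[
\|Q_a\K\Delta_{M_{a+1}}\K\cdots\Delta_{M_{b-1}}\K Q_b\|_{L^2\to L^2}\le Ce^{-cM^\gamma},
\]
with $C,c$ depending only on the system and on $\gamma$.
\end{lemma}

\begin{proof}
We may assume $M\ge2\ell$. Bound the norm by the sum of the moduli of the matrix entries, and expand each $\Delta_{M_j}$ by \eqref{kernel}. This gives $O(M^{(2\ell+1)d})$ terms, indexed by integer vectors $p_a,\dots,p_b$ with $M_j\le|p_j|\le3M_j$. Each term is at most the modulus of
\[
I=\int e^{iM\Psi(z)}\prod_{a<j<b}\beta(y_j)^{M_j-1}\prod_{a<j\le b}\chi(t_j)\,dz .
\]
Here $z=(x_a,(y_j),(t_j))$, and the variables $t_j$ and factors $\chi(t_j)$ are omitted in the periodic case. The phase is
\[
M\Psi=p_b\cdot x_b-p_a\cdot x_a-\sum_{a<j<b}p_j\cdot y_j,\qquad
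x_j=F_j(x_{j-1})+y_j,\quad y_b=0 .
\]
It is defined using lifts to $\R^d$, but $e^{iM\Psi}$ and $\nabla\Psi$ are periodic. Since $|p_j|\le6M$, the functions $\Psi$ extend holomorphically to a fixed complex neighborhood of the real domain, with uniformly bounded first and second derivatives.

Suppose that all $y_j$ vanish. The equations $\nabla_{x_a}\Psi=0$ and $\nabla_{y_j}\Psi=0$ then say that $p_j=(\partial x_b/\partial x_j)^\tr p_b$ for every $j$. Given these, $\partial_{t_j}\Psi=0$ says that $p_j\cdot g(x_j)=0$, and this pairing is constant along the orbit. A critical point would thus make $(x_j,p_j/M)$ a cotangent orbit satisfying \eqref{forbidden}, which is impossible. The real vectors satisfying \eqref{forbidden} form a compact set. Hence there is a uniform $c_0>0$ with
\begin{equation}\label{nonstationary}
|\nabla\Psi(z)|_2^2+\sum_jh(y_j)\ge c_0
\end{equation}
on the whole real domain.

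Deform the contour to $z+iv(z)$, where $v=\delta W\nabla\Psi$ and $\delta>0$ is small and independent of $M$. The matrix $W$ is diagonal, with entry $1$ for each torus coordinate and entry $q(t_j)$ for $t_j$. The displacement of $t_j$ is $O(\delta q(t_j))$, so it multiplies $q(t_j)$ by $1+O(\delta)$. Thus $\chi$ continues holomorphically throughout the deformation, with modulus at most $C\exp(-\frac12q(t_j)^{-\alpha})$. There is no contribution from the faces $t_j\in\{1/2,1\}$. By Stokes' theorem $I$ is unchanged, and the Jacobian of the deformation is bounded.

Since $0\le W\le I$, we have $|v|_2^2\le\delta\,v\cdot\nabla\Psi$. Also,
\[
{\rm Im}\,\Psi(z+iv)\ge v\cdot\nabla\Psi-C|v|_2^2,\qquad
\frac M{2\ell}\le M_j-1\le2M\quad(a<j<b).
\]
For small $\delta$, \eqref{bump} therefore bounds the deformed integrand by
\[
C\exp\Big(-\frac M2\,v\cdot\nabla\Psi-\frac M{2\ell}\sum_jh(y_j)-\frac12\sum_jq(t_j)^{-\alpha}\Big).
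\]
In the periodic case this is at most $Ce^{-cM}$, by \eqref{nonstationary}. In the averaged case put $q_*=\min_jq(t_j)$. The bound is then at most $C\exp(-cMq_*-\frac12q_*^{-\alpha})$. Comparing $q_*$ with $M^{\gamma-1}$ shows that this is at most $Ce^{-cM^\gamma}$. The polynomial number of terms is absorbed by decreasing $c$.
\end{proof}

The next estimate says that every passage through a high frequency is penalized, however long the product is.

\begin{proposition}\label{product}
For every $\eta>0$ there are $C_0\ge1$ and $c_1>0$ such that
\begin{equation}\label{productbound}
|\langle\K\Delta_{M_1}\cdots\K\Delta_{M_n}e_l,e_k\rangle|
\le C_0^n\exp\Big(\eta|k|^\gamma+\eta|l|^\gamma-c_1\sum_{j=1}^nM_j^\gamma\Big)
\end{equation}
for all $n\ge0$, all integers $M_j\ge0$, and all $k,l\in\Z^d$.
\end{proposition}

\begin{proof}
Let $n\ge1$. Put $M_0=|k|$, and let $Q_0$ be the projection onto $e_k$. The left side vanishes unless $M_n\le|l|$. It is at most the $L^2$ operator norm of $Q_0\K\Delta_{M_1}\cdots\K\Delta_{M_n}$.

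Call $j\in\{0,\dots,n\}$ a {\em peak} if $M_i\le2M_j$ whenever $|i-j|\le\ell$. From any other index we can move at most $\ell$ places and more than double the level. Repeating this, we reach from each $i$ a peak $j$ with $M_i\le2^{-|i-j|/\ell}M_j$. Summing a geometric series gives
\begin{equation}\label{peaks}
\sum_{i=0}^nM_i^\gamma\le C\sum_{j\text{ peak}}M_j^\gamma .
\end{equation}

From a peak $j$, move in each direction until the level first falls below $M_j/\ell$, or until $\ell$ steps have been taken. Call the peak {\em good} if $M_j\ge1$ and both moves stop within $\{0,\dots,n\}$. The interval between the two stopping points satisfies the hypotheses of Lemma \ref{window}, after a shift of indices.

A peak with $M_j\ge1$ that is not good has either $j<\ell$ and $M_j\le\ell M_0$, or $j>n-\ell$ and $M_j\le\ell M_n$. These peaks contribute at most $\ell^2(M_0^\gamma+M_n^\gamma)$ to the sum over peaks.

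Some residue class modulo $2\ell+1$ carries at least a fraction $1/(2\ell+1)$ of the sum over good peaks. The intervals of the good peaks in this class are disjoint. Apply Lemma \ref{window} on each of them, and bound the remaining factors by their $L^2$ norms. By \eqref{peaks}, the left side of \eqref{productbound} is at most
\[
C_0^n\exp\Big(C|k|^\gamma+C|l|^\gamma-c\sum_{j=1}^nM_j^\gamma\Big).
\]
It is also at most $C_0^n$, if $C_0\ge\|\K\|_{L^2\to L^2}$. A weighted geometric mean of these two bounds, with weight $\min(1,\eta/C)$ on the first, proves \eqref{productbound}.
\end{proof}

\subsection{Proof of Theorem \ref{main} and Theorem \ref{flow}(i)}
We first prove (i)$\Rightarrow$(ii) in Theorem \ref{main}, together with Theorem \ref{flow}(i). By Lemma \ref{trapping} there is no trapped orbit. We may assume $\eta\le\sigma_1/4$. For a formal Fourier series $u$, define
\[
\|u\|_\B=\sup\ C_0^{-n}\exp\Big(c_1\sum_{j=1}^nM_j^\gamma-\eta|k|^\gamma\Big)
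|\langle\K\Delta_{M_1}\cdots\K\Delta_{M_n}u,e_k\rangle| .
\]
The supremum is over $n\ge0$, $M_1,\dots,M_n\ge0$ and $k\in\Z^d$. Each term depends on finitely many coefficients of $u$.

The terms with $n=0$ give $|\hat u(k)|\le e^{\eta|k|}\|u\|_\B$, and Proposition \ref{product} gives $\|e_l\|_\B\le e^{\eta|l|}$. The norm is lower semicontinuous under coefficientwise convergence, so the series of finite norm form a Banach space. Let $\B$ be the closure of the trigonometric polynomials in it. Then $\B$ has exponential type $\eta$. It contains every $u$ with $\|u\|_{\sigma_1/2}<\infty$, and
\begin{equation}\label{compare}
\|u\|_\B\le C\|u\|_{\sigma_1/2},\qquad
\|\Pi_Nu\|_0\le CN^{d/2}e^{3\eta N}\|u\|_\B .
\end{equation}

By Proposition \ref{galerkin}, the range of $\K\Delta_M$ lies in $\B$. Appending one factor in the definition of the norm gives
\[
\|\K\Delta_Mu\|_\B\le C_0e^{-c_1M^\gamma}\|u\|_\B .
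\]
Hence the finite rank operators $\K\Pi_N=\sum_{M\le N}\K\Delta_M$ converge in norm to a compact operator, with error $O(e^{-cN^\gamma})$. For $u\in\B\cap L^2$ we also have $\K\Pi_Nu\to\K u$ in $L^2$. Comparing Fourier coefficients shows that the limit agrees with $\K$ on $\B\cap L^2$, and we denote it by $\K$. Finally, \eqref{onestep} and \eqref{compare} give
\[
\|\K_N-\K\Pi_N\|_{\B\to\B}\le CN^{d/2}e^{-\sigma N/4}.
\]
This proves both assertions.

The implication (ii)$\Rightarrow$(iii) is immediate. Now assume (iii), on a space $\B$ of type $\eta$ and with rate $e^{-cN}$, and suppose that (i) fails. By Lemma \ref{trapping} there is a trapped orbit $(x_j,p_j)$. Choose $a<b$ so that
\begin{equation}\label{long}
\frac c4\sum_{a<j\le b}|p_j|>2\eta\big(|p_a|+|p_b|\big).
\end{equation}
This is possible because $p_j$ is bounded and nonzero, and either $\sum|p_j|$ diverges or $p_j\to0$ in both directions.

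Take a nonzero smooth function $\varphi$ supported in a small coordinate ball about $x_b$. For large $\lambda$ put
\[
u_b(x)=\varphi(x)e^{i\lambda p_b\cdot x},\qquad u_j=u_b\circ F^{b-j}\quad(a\le j\le b).
\]
If the ball is small enough, the gradient of the phase of $u_j$ is within $\lambda|p_j|/10$ of $\lambda p_j$ on its support. Repeated integration by parts shows that the part of $u_j$ with frequencies outside $|k-\lambda p_j|\le\lambda|p_j|/5$ tends to zero in $L^2$ as $\lambda\to\infty$.

Let $N_j=\lfloor\lambda|p_j|/4\rfloor$, $N_j'=\lceil2\lambda|p_j|\rceil$ and $V_j=\K_{N_j'}-\K_{N_j}$. The multiplier $s_{N_j'}-s_{N_j}$ equals $1$ on the frequency region just described. By \eqref{onestep}, the $V_j$ are uniformly bounded on $L^2$, and $V_ju_j=u_{j-1}+o(1)$. Thus
\[
P_{2\lambda|p_a|}V_{a+1}\cdots V_bP_{2\lambda|p_b|}u_b=u_a+o(1)\quad\text{in }L^2,
\]
and $\|u_a\|_0$ is positive and independent of $\lambda$.

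On the other hand, (iii) gives $\|V_j\|_{\B\to\B}\le Ce^{-c\lambda|p_j|/4}$. By \eqref{type}, the $L^2$ norm of the left side is at most
\[
C\lambda^{2d}\exp\Big(2\eta\lambda(|p_a|+|p_b|)-\frac{c\lambda}4\sum_{a<j\le b}|p_j|\Big).
\]
This tends to zero by \eqref{long}, a contradiction. \qed

\subsection{Proof of Corollary \ref{spectrum}, Theorem \ref{forecast} and Theorem \ref{flow}(ii)}
We work on the space $\B$ constructed above, and operator norms refer to it. Write $\|\K_N-\K\|\le\varepsilon_N:=Ce^{-cN^\gamma}$.

{\em The spectrum.} Since $\K$ preserves $\B\cap L^2$, the iterates $\K^ne_l$ in $\B$ are the usual ones. In particular, their Fourier coefficients are bounded by $1$. A bounded operator on $\B$ is determined by its matrix entries, because the $e_l$ span a dense subspace and the Fourier coefficients separate points.

The resolvent of the compact operator $\K$ is meromorphic away from $0$. Its entries continue the series $\sum_nz^{-n-1}\langle\K^ne_l,e_k\rangle$, which are bounded by $(|z|-1)^{-1}$ for $|z|>1$. The resolvent therefore has no poles in $|z|>1$ and only simple poles on $|z|=1$. With $\mathcal P_\zeta$ denoting the spectral projections, it follows that
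\begin{equation}\label{powers}
\K^n=\sum_{|\zeta|=1}\zeta^n\mathcal P_\zeta+O(e^{-cn}),\qquad A:=\sup_n\|\K^n\|<\infty,
\end{equation}
where the sum is finite.

In the periodic case the entries of the resolvent are the $G_{kl}$. So the nonzero eigenvalues of $\K$ are the resonances, with their multiplicities. The nonzero eigenvalues of $\K_N$ are those of ${\bf A}_N$.

Near a resonance $\zeta$ of multiplicity $m$ we have $\|(z-\K)^{-1}\|\le C|z-\zeta|^{-m}$. Remove from $|z|\ge\varrho$ the discs of radius $C_\varrho\varepsilon_N^{1/m}$ about the resonances. For large $N$, a Neumann series shows that $\K+s(\K_N-\K)$ has no spectrum in the remaining set, for $0\le s\le1$. The rank of the spectral projection of each disc is thus independent of $s$. This proves Corollary \ref{spectrum}.

{\em Exponentially long times.} Expanding $(\K+(\K_N-\K))^n$ gives, for large $N$,
\begin{equation}\label{longtime}
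\|\K_N^n-\K^n\|\le A\big((1+A\varepsilon_N)^n-1\big)\le C\varepsilon_N^{1/2}
\qquad(n\le\varepsilon_N^{-1/2}).
\end{equation}
As $\rho$ has an analytic density, we can choose $\eta$ so small that $|m_k(0)|\le Ce^{-2\eta|k|}$. Then $\rho(u)=\sum_k\hat u(k)m_k(0)$ is a bounded functional on $\B$. In the periodic case, for $0\le s<1$,
\[
w_k(n+s)=\rho\big(\K_N^nU_{\Lambda N}(s)e_k\big),\qquad
m_k(n+s)=\rho\big(\K^n(e_k\circ\Phi^s)\big).
\]
Proposition \ref{galerkin} and \eqref{compare} now give
\begin{equation}\label{reduction}
|w_k(n+s)-m_k(n+s)|\le Ce^{\sigma|k|}\big(\|\K_N^n-\K^n\|+e^{-4\sigma N}\big).
\end{equation}
Together with \eqref{longtime}, this proves the first part of Theorem \ref{forecast}.

{\em All times.} Under \eqref{mixing}, linearity in the density gives $\langle\K^ne_l,e_k\rangle\to\delta_{k0}\int e_l\,d\mu$. By \eqref{powers}, $\mathcal P_\zeta=0$ for $\zeta\ne1$ on the unit circle, and the range of $\mathcal P_1$ consists of the constants.

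Both $\K$ and $\K_N$ fix the constants, so they act on $\B/\mathbb C1$. There, some fixed power of $\K$ has norm at most $1/4$. For large $N$ the same power of $\K_N$ has norm at most $1/2$. The quotient norms of $\K_N^j$ are therefore summable in $j$, uniformly in large $N$. Since $\K_N-\K$ annihilates the constants, the identity
\[
\K_N^n-\K^n=\sum_{j=0}^{n-1}\K^{n-1-j}(\K_N-\K)\K_N^j
\]
gives $\sup_n\|\K_N^n-\K^n\|\le C\varepsilon_N$. By \eqref{reduction}, \eqref{error} holds for all time.

The quotient estimate also shows that $1$ is a simple eigenvalue of ${\bf A}_N$ and that its other eigenvalues lie in the open unit disc. As $w_0$ is conserved, ${\bf w}(n)$ converges to the unique fixed vector with $w_0^*=1$. Passing to the limit in \eqref{error} finishes the proof of Theorem \ref{forecast}.

{\em Autonomous flows.} In the averaged case,
\[
({\bf A}_N^n{\bf w}(0))_k=\rho(\K_N^ne_k),\qquad
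\int m_k(t)\chi^{*n}(t)\,dt=\rho(\K^ne_k).
\]
So the first estimate in Theorem \ref{flow}(ii) follows from \eqref{longtime}.

The local central limit theorem for densities \cite{Feller} implies $\|\chi^{*(n+1)}-\chi^{*n}\|_{L^1}\to0$. Hence the entries of $\K^{n+1}-\K^n$ tend to zero, and \eqref{powers} reduces to $\K^n=\mathcal P_1+O(e^{-cn})$.

The mean of $\chi$ is $3/4$. By the renewal density theorem \cite{Feller}, $\sum_{j\ge1}\chi^{*j}(t)$ is bounded and tends to $4/3$. Together with the law of large numbers, this shows that the $L^1$ distance from $n^{-1}\sum_{j=1}^n\chi^{*j}$ to the uniform density on $[0,3n/4]$ tends to zero. Since $|m_k|\le1$, the average $\bar m_k$ exists and equals $\rho(\mathcal P_1e_k)$. The second estimate follows. \qed

\medskip
We finally justify Remark \ref{maps}. Lemmas \ref{trapping} and \ref{window} and Proposition \ref{product} use only that $F$ is an analytic diffeomorphism, and \eqref{onestep} is now trivial. The functions $e_k\circ F$ are holomorphic in a common strip, so we may take for $\sigma=\sigma_1$ any small number with $\|e_k\circ F\|_{\sigma_1}<\infty$ for all $k$.

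The transpose of ${\bf A}_N$ is $P_{3N}\K\Pi_N$. Since $\Pi_NP_{3N}=\Pi_N$, it has the same nonzero eigenvalues as $\K\Pi_N$, and its $n$-th power is $P_{3N}(\K\Pi_N)^n$. The functional $\rho-\rho\circ P_{3N}$ has norm $O(e^{-cN})$ on $\B$. The arguments above then apply unchanged.

\section{Conclusions and Discussions}

For analytic periodic systems, exponential norm convergence of the filtered Fourier sections on a space of exponential type is equivalent to structural stability of the period map. Under that condition the sections predict analytic ensembles for exponentially long times, and they recover the resonances. The reason is that frequencies which become large do not return, apart from an exponentially small contribution, so the filter can discard them. The space $\B$ enters only in the proof and never has to be computed.

The results have several limits. The constants come from compactness, so they are neither explicit nor uniform in the dimension. The converse in Theorem \ref{main} concerns norm convergence and does not exclude accurate forecasts for other systems: a rigid rotation, for example, has its low modes reproduced exactly. For autonomous flows we proved only sufficiency, with time averaging and any exponent $\gamma<1$. We have not treated an isolated hyperbolic attractor of a system that is not globally structurally stable, nor nonuniformly hyperbolic dynamics.

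\end{document}
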